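# Stochastic Clearing Systems with Uncorrelated Input Increments: Sharp Lower Bounds on Cost and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

For drifted Brownian inputs, Wei, Çetinkaya and Cline showed that the best renewal-type clearing policy improves on periodic clearing by an amount that does not depend on the economic cycle length $T$. In this paper, we determine how much larger the improvement can be when the inputs are nondecreasing and share only the means and covariances of that model. First, we prove that no policy, even one that knows the future, saves more than $\frac{s}{4\pi}\sqrt T\ln T+O(\sqrt T)$ per unit time, where $s^2$ is the variance rate of the weighted input. For mutually independent inputs, $s$ is replaced by an explicit constant between $s/\sqrt2$ and $s$. Second, for each large $T$ we construct inputs and nonanticipating policies that attain both bounds up to $O(\sqrt T)$. Moreover, under a uniform $p$-th moment bound on linear functionals of the input, with $p>2$ and a sufficiently large constant, the largest saving has order $T^{(p+2)/(3p+2)}$. The same results hold for the average weighted delay rate at a fixed clearing frequency.

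## 1 Introduction

In a stochastic clearing system, as introduced by Stidham [14], random input accumulates until a controller removes all of it at once. Shipment consolidation is the standard application. Orders wait at a depot, each dispatch has a fixed cost, and the dispatcher weighs that cost against the waiting of the orders. The simplest rule is the time-based policy (TP), which dispatches periodically. It is natural to judge other rules by how much they save over it.

Wei, Çetinkaya and Cline [15] computed the best saving for $n$ independent drifted Brownian inputs. Their instantaneous rate policy (IRP) clears when the weighted load reaches a threshold. They proved that it is optimal among renewal-type policies whose cycle length has a finite second moment. It saves $s^2/(2\mu)$ per unit time, where $\mu$ and $s^2$ are the mean rate and variance rate of the weighted input.

This answer involves only means and variances. These, together with the absence of autocorrelation, are also what one usually checks when fitting a Brownian model. We ask how far the cost can fall below the Brownian optimum for an order stream that passes all of these checks exactly. For one input with unit mean rate, variance rate and waiting cost, the Brownian saving is $1/2$. We show that the largest saving over nondecreasing inputs with the same mean and covariance is

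$$\frac{\sqrt T\,\ln T}{4\pi}+O(\sqrt T).$$

### 1.1 Related Work

The closest work is [15], whose costs and criteria we adopt. Its companion [16] compares the delays of quantity-based, time-based and hybrid policies under Poisson input. The optimality proof in [15] uses optional stopping, which is unavailable when increments are merely uncorrelated.

The same cost structure is studied as TCP acknowledgment. For arbitrary arrivals, [9] gives the optimal randomized competitive ratio $e/(e-1)$. For Poisson arrivals, [10] determines the optimal ratio between online and offline expected costs, and [5] studies lookahead in a related batching model. These works compare policies with different information about one input. We are not aware of an earlier sharp cost bound over all inputs with given second moments.

Our logarithm comes from the Rademacher–Menshov inequality for orthogonal sums; see [4] for its history. We use the known proof by the square-root factorization of the summation matrix [2, 6]. The harmonic profile in our example goes back to Menshov's example [11]. Narayanan [12] uses such a profile, together with a correction of the covariances, to construct pairwise independent walks with expected maximum of order $\sqrt k\log k$ after $k$ steps. Those results concern a single maximum. A clearing policy chooses infinitely many epochs, and it pays for any irregularity in their spacing.

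Three further ideas have precedents. Scale-by-scale comparison of noise with a quadratic penalty appears in [13] for a Brownian potential. Obtaining Poisson covariances from non-Poisson cell counts is due to [1]. Sharp moment bounds for the expected maximum of identically distributed variables go back to [8].

### 1.2 Contributions

All results concern nondecreasing inputs. Asymptotic statements are for $T\to\infty$ with the other parameters fixed.

1. We bound the average cost of every policy, anticipating or not, using only first and second moments. The possible saving is at most $\frac{s}{4\pi}\sqrt T\ln T+O(\sqrt T)$.
2. For mutually independent inputs, we replace $s$ by a constant $\kappa$ given by a recursion. It is strictly smaller than $s$ when $n\ge2$.
3. We attain both bounds up to $O(\sqrt T)$. The inputs depend on $T$ and have exactly the means and covariances of [15]. The policies are explicit and nonanticipating.
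4. Under a $p$-th moment condition with $p>2$, we bound the saving by $O(T^{(p+2)/(3p+2)})$. This order is attained when the constant in the condition is sufficiently large.

Section 2 describes the model. Section 3 treats average cost, and Section 4 treats delay. Section 5 concludes, and the Appendix proves the inequality that identifies $\kappa$.

## 2 Problem Description

There are $n$ types of items. The cumulative input $N_i$ of type $i$ is nondecreasing and right-continuous, with $N_i(0)=0$ and $\mathbb E[N_i(t)]=D_it$. A clearing costs $A_D$. One unit of type $i$ costs $c_i$ to transport, and $\omega_i$ per unit time while it waits. The parameters $D_i,\sigma_i,\omega_i$ are positive. Write

$$\mu=\sum_i\omega_iD_i,\qquad s_i=\omega_i\sigma_i,\qquad s^2=\sum_is_i^2,$$

$$X=\sum_i\omega_iN_i,\qquad G_i(t)=\omega_i\,(N_i(t)-D_it),\qquad G=\sum_iG_i .$$

Number the types so that $s_1\ge\dots\ge s_n$, and define

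$$\kappa_1=s_1,\qquad \kappa_k=\kappa_{k-1}+\frac{s_k^2}{4\kappa_{k-1}},\qquad \kappa=\kappa_n. \tag{1}$$

Since $s_k^2/2<\kappa_k^2-\kappa_{k-1}^2\le 9s_k^2/16$, we have $s/\sqrt2<\kappa\le s$, with equality only for $n=1$.

We call the inputs *white* if they have the covariances of the Brownian model:

$$\operatorname{Cov}(N_i(t),N_l(t'))=\sigma_i^2\min(t,t')\,1_{\{i=l\}} .$$

The lower bounds need less than this. We write $\|\cdot\|_p$ for norms of random variables and $|\cdot|_p$ for norms of functions and vectors. Each of the following conditions is required for all deterministic, bounded, measurable $f$ with bounded support.

- **(C1)** $\|\int f\,dG\|_2\le s|f|_2$.
- **(C2)** The inputs are mutually independent, and $\|\int f\,dG_i\|_2\le s_i|f|_2$ for each $i$.
- **(C3)** For given $p>2$ and $B>0$, $\|\int f\,dG\|_p\le B(|f|_2+|f|_\infty)$.

White inputs satisfy (C1). Independent white inputs satisfy (C2), which implies (C1). Poisson inputs satisfy (C3) for every $p$, with a suitable $B$.

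A *policy* is any random, locally finite set of clearing times. It may depend on the whole future of the inputs, unless we call it nonanticipating. Let $K(H)$ be the number of clearings in $(0,H]$, and let $W(H)$ be the waiting cost incurred by time $H$.

### 2.1 Average Cost Criterion

We charge transport costs on arrival and define

$$AC=\sum_ic_iD_i+\liminf_{H\to\infty}\frac{\mathbb E[A_DK(H)+W(H)]}{H}.$$

The cost of TP depends only on the means. Its best period is $T=\sqrt{2A_D/\mu}$, with average cost $\mu T+\sum_ic_iD_i$. Define

$$S=\mu T+\sum_ic_iD_i-AC,\qquad \varepsilon=\frac{s}{\mu\sqrt T}.$$

We call $S$ the *saving* of the policy. For white inputs, $\varepsilon$ is the coefficient of variation of the weighted input over one period. Note that $\ln(1/\varepsilon)=\frac12\ln T+O(1)$.

### 2.2 Service Performance Criterion

The average weighted delay rate is

$$AWDR=\liminf_{H\to\infty}\frac{\mathbb E[W(H)]}{H},$$

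and the clearing frequency is $\limsup_{H\to\infty}\mathbb E[K(H)]/H$. In all our examples, the lower and upper limits in these definitions are limits.

## 3 Average Cost Model

Subsections 3.1–3.4 prove the lower bounds. We write the cost as the cost of TP, plus a penalty for irregular cycles, plus a noise term. We then split the noise term into slow and fast fluctuations. Subsections 3.5 and 3.6 construct matching examples.

### 3.1 A Formula for the Cost of an Arbitrary Policy

In the proofs of Subsections 3.1–3.4, we measure time in units of $T$, weighted load in units of $\mu T$, and cost in units of $\mu T^2$. Then $X(t)=t+G(t)$, a clearing costs $1/2$, and the saving becomes $S/(\mu T)$.

Under (C1) or (C2), put $p=2$ and $\delta=\varepsilon$. Under (C3), put $\delta=2B/(\mu\sqrt T)$. Assume $\delta\le1$, and let $h$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $h^{3/2+1/p}\le\delta$. Then

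$$h^2\le\delta h^{1/2-1/p}\le4h^2,\qquad \delta^2\le16h^2. \tag{2}$$

For every $f$ of bounded support that is constant on the intervals $((l-1)h^2,lh^2]$, we have

$$\Big\|\int f\,dG\Big\|_p\le\delta|f|_2. \tag{3}$$

Under (C3), this holds once $T$ is so large that $h^2T\ge1$, because then $|f|_\infty\le|f|_2$ in the original units. In Lemmas 1–5, $C$ denotes constants depending only on $p$.

Accumulated cost is nondecreasing in time, so it suffices to consider horizons $H$ that are multiples of $1/h$. Fix such an $H$.

**Lemma 1.** *At an expected extra cost of at most $\frac12+2\delta^2H$, any policy can be modified so that its epochs in $[0,H]$ are $0=t_0<t_1<\dots<t_K=H$, with $\Delta_k=t_k-t_{k-1}<3$ for all $k$. Put*

$$r(t)=\min\{t_k:t_k\ge t\}-t,\qquad \mathcal E=\sum_{k=1}^K(\Delta_k-1)^2 .$$

*The clearing and waiting costs of the modified policy add up to*

$$H+\frac{\mathcal E}{2}+\int_{(0,H]}r\,dG. \tag{4}$$

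*Proof.* Add a clearing at $H$ if there is none. Then, for $j=1,\dots,H-1$ in turn, add one at $j$ if $(j-1,j+1)$ contains none.

Such a clearing removes a load of at least $X(j)-X(j-1)$, which would have waited at least one more unit of time. It therefore raises the cost by at most $\frac12 1_{\{X(j)-X(j-1)<1/2\}}$. By (3) and Chebyshev's inequality, this has mean at most $2\delta^2$. Afterwards every interval $(j-1,j+1)$ contains an epoch, so $\Delta_k<3$.

The cost is $K/2+\int r\,dX$. Formula (4) follows from $\int r\,dt=\sum_k\Delta_k^2/2$ and $\sum_k\Delta_k=H$. ∎

From now on we work with the modified policy. The next lemma shows that $r$ is nearly periodic unless $\mathcal E$ is large. Put

$$e_j=\int_{j-1}^{j}|r(t+1)-r(t)|\,dt\quad(1\le j<H),\qquad e_H=0 .$$

**Lemma 2.** $\sum_je_j^2\le400\,\mathcal E$.

*Proof.* Let $t\in(t_{k-1},t_k]$ with $t\le H-1$. If $t+1$ lies in the next cycle, then $r(t+1)-r(t)=\Delta_{k+1}-1$. The points $t$ with $t+1\le t_k$ have measure at most $(\Delta_k-1)_+$. Those with $t+1>t_{k+1}$ have measure at most $(1-\Delta_{k+1})_+$. Since $0\le r\le3$,

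$$e_j\le\min\Big\{3,\ 4\sum_{k\in\mathcal K_j}|\Delta_k-1|\Big\},$$

where $\mathcal K_j$ indexes the cycles meeting $(j-1,j+1]$.

If one of these cycles is shorter than $1/2$, use the first bound. Otherwise there are at most five of them, and we use the second. In both cases $e_j^2\le80\sum_{k\in\mathcal K_j}(\Delta_k-1)^2$. Each cycle belongs to at most five of the sets $\mathcal K_j$. ∎

Define $v\ge0$ by

$$\mathbb E\Big[\sum_je_j^2\Big]=v^2h^2H,\qquad\text{so that}\qquad \mathbb E\Big[\frac{\mathcal E}{2}\Big]\ge\frac{v^2h^2H}{800}. \tag{5}$$

### 3.2 Slow and Fast Fluctuations

Let $P$ replace a function by its averages over the intervals $((l-1)h,lh]$. We first bound the contribution of $Pr$. Although it involves about $\log_2(1/h)$ scales, no logarithm appears.

**Lemma 3.** $\mathbb E\,\big|\int_{(0,H]}Pr\,dG\big|\le C(1+v)h^2H$.

*Proof.* Expand $Pr$ in the orthonormal Haar system, grouped into families. One family consists of the indicators of the unit intervals, and for it we set $w=1$. There is one further family for each $w\in\{1,\frac12,\dots,2h\}$. Its members equal $\pm w^{-1/2}$ on the two halves of a dyadic interval of length $w$.

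Fix a family. Let $\psi_{j,1},\dots,\psi_{j,1/w}$ be its members supported in $(j-1,j]$, from left to right. Define the vectors

$$x_j=\Big(\int r\,\psi_{j,l}\,dt\Big)_l,\qquad y_j=\Big(\int\psi_{j,l}\,dG\Big)_l .$$

The family contributes $\sum_j\langle x_j,y_j\rangle$. We have

$$|x_j|_1\le3\sqrt w,\qquad |x_{j+1}-x_j|_1\le e_j/\sqrt w. \tag{6}$$

The second bound is immediate. For the indicators, the first follows from $r\le3$. For the other families, a coefficient is at most $\sqrt w/2$ times the oscillation of $r$ on its support, and $r$ has total variation at most $5$ on a unit interval.

For $L=1,2,4,\dots,w/h$, partition $\{1,\dots,H\}$ into consecutive blocks $\mathcal B$ of length $L$. Let $x_{\mathcal B}$ be the average of $x_j$ over $\mathcal B$, let $y_{\mathcal B}$ be the sum of $y_j$ over $\mathcal B$, and set

$$\Phi_L=\sum_{|\mathcal B|=L}\langle x_{\mathcal B},y_{\mathcal B}\rangle .$$

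We must bound $\Phi_1$. By (3), each of the $1/w$ coordinates of $y_{\mathcal B}$ has $p$-norm at most $\delta\sqrt L$. Hence

$$\mathbb E\sum_{|\mathcal B|=L}|y_{\mathcal B}|_\infty^2\le\delta^2Hw^{-2/p}. \tag{7}$$

For $L=w/h$, (6) gives $\sum_{\mathcal B}|x_{\mathcal B}|_1^2\le9hH$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\Phi_{w/h}|\le3\delta H\sqrt h\,w^{-1/p}.$$

For smaller $L$, let $\mathcal B'$ be the block of length $2L$ containing $\mathcal B$. Then

$$\Phi_L-\Phi_{2L}=\sum_{|\mathcal B|=L}\langle x_{\mathcal B}-x_{\mathcal B'},y_{\mathcal B}\rangle,\qquad |x_{\mathcal B}-x_{\mathcal B'}|_1^2\le\frac{2L}{w}\sum_{j\in\mathcal B'}e_j^2 .$$

Together with (5) and (7), this gives

$$\mathbb E|\Phi_L-\Phi_{2L}|\le2\delta Hvh\,w^{-1/p}\sqrt{L/w}.$$

Summing over $L$, we get $\mathbb E|\Phi_1|\le(3+5v)\,\delta H\sqrt h\,w^{-1/p}$. The sum over the families is geometric and is at most $C(1+v)\delta Hh^{1/2-1/p}$. Now apply (2). ∎

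We turn to the fast fluctuations. For a cell $c=[y,y+h)$ with $y\in\{0,h,2h,\dots\}$, put

$$U_c=\max_{0\le l\le1/h}|G(y+lh^2)-G(y)|.$$

For $t>-1$, let $Z(t)$ be the maximum of $U_c$ over the at most $1+1/h$ cells meeting $[t,t+1)$. Put $z_1=\sup_t\mathbb E[Z(t)]$ and $z_2=\sup_t\|Z(t)\|_2$.

**Lemma 4.** *Let $\Lambda=2+\pi^{-1}\ln(1/h)$. If $p=2$, then $\mathbb E[U_c^2]\le\Lambda^2\delta^2h$ and $z_2\le\sqrt{1+h}\,\Lambda\delta$. If $p>2$, then $z_2\le Ch^2$.*

*Proof.* Let $p=2$, and let $d_1,\dots,d_{1/h}$ be the increments of $G$ over the steps of length $h^2$ in $c$. The numbers $\alpha_j=\binom{2j}{j}4^{-j}$ have generating function $(1-x)^{-1/2}$, so $\sum_{j=0}^k\alpha_j\alpha_{k-j}=1$ for all $k$. Therefore

$$\sum_{j=1}^kd_j=\sum_{l=1}^k\alpha_{k-l}\tilde d_l,\qquad\text{where}\quad \tilde d_l=\sum_{j=1}^l\alpha_{l-j}d_j .$$

Since $\alpha_j^2\le1/(\pi j)$ for $j\ge1$, we have $\sum_{j<1/h}\alpha_j^2\le\Lambda$. Thus $U_c^2\le\Lambda\sum_l\tilde d_l^{\,2}$, and (3) gives $\mathbb E[\tilde d_l^{\,2}]\le\Lambda\delta^2h^2$. Summing over $l$ bounds $\mathbb E[U_c^2]$, and summing over cells bounds $z_2$.

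Let $p>2$. Each increment in the definition of $U_c$ is a sum of increments over dyadic subintervals of $c$, with at most one of each length. By (3),

$$\|U_c\|_p\le\sum_{j\ge0}2^{j/p}\,\delta\sqrt{2^{-j}h}\le C\delta\sqrt h.$$

Hence $\|Z(t)\|_p\le C\delta h^{1/2-1/p}\le Ch^2$. ∎

**Lemma 5.** *We have*

$$-\mathbb E\int_{(0,H]}(r-Pr)\,dG\le H\big(z_1+\sqrt{3vh}\,z_2+Ch^2\big)+8z_1 .$$

*Proof.* On $(0,H]$ we have $r(t)=-t+\sum_{k=0}^{K-1}\Delta_{k+1}1_{\{t>t_k\}}$. The term $-t$ is deterministic, so its contribution has mean zero. The left side therefore equals

$$\mathbb E\sum_{k=0}^{K-1}\Delta_{k+1}\,(G-\bar G)(t_k),$$

where $\bar G$ interpolates $G$ linearly between multiples of $h$.

Suppose $t_k\in c=[y,y+h)$, and let $t'$ be the first multiple of $h^2$ with $t'\ge t_k$. Because $X$ is nondecreasing, $G(t_k)\le G(t')+h^2$. Consequently

$$(G-\bar G)(t_k)\le U_c+h^2+|G(y+h)-G(y)|.$$

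Let $Z'(t)$ be the maximum of $h^2+|G(y+h)-G(y)|$ over the cells meeting $[t,t+1)$. By (2) and (3), $\mathbb E[Z'(t)]\le Ch^2$. Averaging over $t\in(t_k-1,t_k]$ gives

$$\sum_{k=0}^{K-1}\Delta_{k+1}(G-\bar G)(t_k)\le\int_{-1}^{H}\ell(t)\,(Z(t)+Z'(t))\,dt,\qquad \ell(t)=\sum_{k<K:\ t_k\in[t,t+1)}\Delta_{k+1}.$$

Always $0\le\ell\le4$. So $Z'$ contributes at most $Ch^2H$ in mean, and $Z$ contributes at most $8z_1$ outside $[0,H-1]$.

For $t\in[0,H-1]$, the sum telescopes to $\ell(t)=1+r(t+1)-r(t)$. By (5),

$$\mathbb E\int_0^{H-1}(\ell(t)-1)^2\,dt\le3\,\mathbb E\sum_je_j\le3vhH.$$

The Cauchy–Schwarz inequality now gives $\mathbb E\int_0^{H-1}\ell Z\,dt\le H(z_1+\sqrt{3vh}\,z_2)$. ∎

### 3.3 A Key Inequality

Large fluctuations of independent inputs rarely fall in the same cell. To leading order, a clearing can therefore profit from only one input. The next lemma gives the exact value of being able to choose which one.

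**Lemma 6.** *If $V_1,\dots,V_n$ are independent and nonnegative with $\mathbb E[V_i^2]\le s_i^2$, then $\mathbb E[\max_iV_i]\le\kappa$. Equality holds for the following independent family, in which $\mathbb E[V_i^2]=s_i^2$:*

$$V_1=s_1,\qquad V_k=\begin{cases}2\kappa_{k-1}&\text{with probability } s_k^2/(4\kappa_{k-1}^2),\\ 0&\text{otherwise}\end{cases}\qquad(k\ge2). \tag{8}$$

*Proof.* See the Appendix. ∎

### 3.4 Lower Bounds for All Policies

We state the bounds in the original units. An upper bound on $S$ is a lower bound on $AC$.

**Theorem 7.** *For nondecreasing inputs, every policy satisfies the following.*

*(a) Under (C1), if $\varepsilon\le1$, then for an absolute constant $C$,*

$$S\le\frac{s\sqrt T}{2\pi}\ln\frac1\varepsilon+Cs\sqrt T .$$

*(b) Under (C2), if $\varepsilon\le1$, then for a constant $C_n$ depending only on $n$,*

$$S\le\frac{\kappa\sqrt T}{2\pi}\ln\frac1\varepsilon+C_ns\sqrt T .$$

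*(c) Under (C3), $S\le C\,T^{(p+2)/(3p+2)}$ for all $T\ge T_0$, where $C$ and $T_0$ depend only on $p$, $B$ and $\mu$.*

*Proof.* In every case, Lemma 4 and (2) give $z_2\le Ch^{3/2}$. Combine Lemmas 1, 3 and 5 with (2) and (5), divide by $H$, and let $H\to\infty$. We obtain

$$\frac{S}{\mu T}\le z_1+h^2\sup_{v\ge0}\Big\{C(1+\sqrt v+v)-\frac{v^2}{800}\Big\}\le z_1+Ch^2. \tag{9}$$

(a) Here $h^2\le\varepsilon\le4h^2$, so $\Lambda\le\frac1{2\pi}\ln\frac1\varepsilon+3$. Lemma 4 gives $z_1\le\sqrt{1+h}\,\Lambda\varepsilon$, and $h\Lambda$ is bounded. Multiply (9) by $\mu T$ and use $\mu T\varepsilon=s\sqrt T$.

(b) Define $U_{i,c}$ and $Z_i(t)$ as before, with $G_i$ in place of $G$. The proof of Lemma 4 gives $\mathbb E[U_{i,c}^2]\le\Lambda^2(\varepsilon s_i/s)^2h$. Nonnegative numbers satisfy $\sum_ix_i\le\max_ix_i+\sum_{i<l}\min(x_i,x_l)$. Hence

$$Z(t)\le\max_iZ_i(t)+\sum_{i<l}\max_c\min(U_{i,c},U_{l,c}),$$

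where $c$ ranges over the cells meeting $[t,t+1)$.

The $Z_i(t)$ are independent. By Lemma 6, the first term has mean at most $\sqrt{1+h}\,\Lambda\varepsilon\kappa/s$. Independence also gives

$$\mathbb E\Big[\max_c\min(U_{i,c},U_{l,c})\Big]\le\Big(\sum_c\mathbb E[U_{i,c}^2]\,\mathbb E[U_{l,c}^2]\Big)^{1/4}\le(2h)^{1/4}\Lambda\varepsilon\le C\varepsilon .$$

Thus $z_1\le\frac{\kappa}{s}\frac{\varepsilon}{2\pi}\ln\frac1\varepsilon+C_n\varepsilon$, and we conclude as in (a).

(c) By (9) and Lemma 4, $S\le C\mu Th^2\le C\mu T\delta^{4p/(3p+2)}$. Substitute $\delta=2B/(\mu\sqrt T)$. ∎

### 3.5 Surge Inputs

We return to the original units. In our examples, a surge of orders followed by a lull occurs about once per cycle, and the policy clears between the two. We must arrange this without creating any autocorrelation.

We use two standard moment inequalities for $p\ge2$ [7, Chapter 2]. For martingale differences $d_l$, the inequalities of Burkholder and Minkowski give

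$$\Big\|\sum_ld_l\Big\|_p^2\le C_p\sum_l\|d_l\|_p^2. \tag{10}$$

For independent centered $d_l$, Rosenthal's inequality gives

$$\Big\|\sum_ld_l\Big\|_p\le C_p\Big[\Big(\sum_l\mathbb E\,d_l^2\Big)^{1/2}+\Big(\sum_l\mathbb E|d_l|^p\Big)^{1/p}\Big]. \tag{11}$$

Fix integers $u\ge1$ and $m>5u$. Let $\varphi$ be the uniform distribution on $\{m-u,\dots,m+u\}$. Let $I=(I_j)_{j\in\mathbb Z}$ be the indicator sequence of a stationary renewal process with gap distribution $\varphi$. Put $J=I-\varphi*I$, where $*$ is convolution.

Let $g$ be a real sequence supported in $[-u,u]$, with $\sum_jg_j=0$, such that

$$\Gamma_j:=\sum_{l\le j}g_l\ge0\ \text{ for all } j,\qquad |\hat g(t)|:=\Big|\sum_jg_je^{\mathrm ijt}\Big|\le1\ \text{ for all } t.$$

By the Fejér–Riesz theorem, the nonnegative even trigonometric polynomial $1-|\hat g|^2$ equals $|\hat g'|^2$ for a real sequence $g'$ supported in $[0,2u]$. Let $\zeta$ and $\zeta'$ be sequences of independent fair signs, independent of each other and of $I$. Define

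$$\xi=g*(\sqrt m\,J+\varphi*\zeta)+g'*\zeta',\qquad \Theta=\Gamma_0-\max_j(\Gamma*\varphi)_j .$$

**Lemma 8.** *(i) The $\xi_j$ are centered and orthonormal.*

*(ii) Let $\rho_j=\min\{k\ge0:I_{j+k}=1\}$. Then*

$$\mathbb E\Big[\rho_0+\frac12\Big]=\frac m2+\frac{u(u+1)}{6m},\qquad \mathbb E[\rho_0\xi_0]\le-\sqrt m\,\Theta .$$

*(iii) If $u=1$, then every finitely supported sequence $z$ satisfies*

$$\Big\|\sum_jz_j\xi_j\Big\|_p\le C_p\big(1+m^{1/2-1/p}|\hat g|_\infty\big)|z|_2 .$$

*Proof.* Let $\gamma_l$ be the distance from $l$ to the first renewal strictly after $l$. For finitely supported $z$,

$$\sum_jz_jJ_j=\sum_ld_l,\qquad d_l=I_l\Big(z_{l+\gamma_l}-\sum_k\varphi_kz_{l+k}\Big).$$

The $d_l$ are martingale differences for the filtration generated by $(I_j,I_j\gamma_j)_{j\le l}$. Since $\mathbb E[I_l]=1/m$,

$$m\,\mathbb E\Big[\Big(\sum_jz_jJ_j\Big)^2\Big]=|z|_2^2-\sum_l\Big(\sum_k\varphi_kz_{l+k}\Big)^2 .$$

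The subtracted term is exactly the variance of $\sum_jz_j(\varphi*\zeta)_j$. Thus $\sqrt m\,J+\varphi*\zeta$ is centered and orthonormal. Part (i) follows from Parseval's identity and $|\hat g|^2+|\hat g'|^2=1$.

For (ii), the sum of $\rho_j+\frac12$ over a gap of length $\gamma$ is $\gamma^2/2$. The gaps have mean $m$ and variance $u(u+1)/3$, which gives the first formula.

Next, put $Y=\Gamma*J$. Then $Y$ is centered, $(g*J)_0=Y_0-Y_{-1}$, and $\rho_0-\rho_1=1-I_0\gamma_0$. By stationarity and the independence of the signs,

$$\mathbb E[\rho_0\xi_0]=\sqrt m\,\mathbb E[(\rho_0-\rho_1)Y_0]=-\sqrt m\,\mathbb E[I_0\gamma_0Y_0].$$

The support of $\Gamma*\varphi$ has diameter at most $4u<m-u$. So at most one renewal contributes to $(\Gamma*\varphi*I)_0$, and $Y_0\ge\Theta$ whenever $I_0=1$. Finally, $\mathbb E[I_0\gamma_0]=1$.

For (iii), note that $\|d_l\|_p\le2m^{-1/p}\max_{|k-m|\le1}|z_{l+k}|$. By (10), $\|\sum_jz_jJ_j\|_p\le C_pm^{-1/p}|z|_2$. Convolution with $g$ has norm $|\hat g|_\infty$ on $\ell^2$, which bounds the term involving $J$. The terms involving signs are bounded directly by (10). ∎

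Next we turn orthonormal sequences into order streams. Orders of type $i$ will have size $\sigma_i^2/D_i$ and mean rate $\lambda_i=D_i^2/\sigma_i^2$. Divide time into *slots* $((j-1)b,jb]$. Let $(\chi_{ij})$ be a centered orthonormal array, stationary in $j$, such that

$$\lambda_ib\ge4,\qquad |\chi_{ij}|\le\tfrac12\sqrt{\lambda_ib}. \tag{12}$$

Using fresh randomness for each $(i,j)$, round $\lambda_ib+\sqrt{\lambda_ib-1/2}\,\chi_{ij}$ to an adjacent integer without bias. This adds conditional variance at most $1/4$. Then add a conditionally independent, symmetric $\{-1,0,1\}$ variable that brings the added variance to exactly $1/2$. The result is an integer

$$R_{ij}=\lambda_ib+\sqrt{\lambda_ib-1/2}\;\chi_{ij}+\eta_{ij}\in[0,2\lambda_ib],\qquad |\eta_{ij}|\le2 .$$

Place $R_{ij}$ orders of type $i$ independently and uniformly in slot $j$.

**Lemma 9.** *These inputs are white, with $\mathbb E[N_i(t)]=D_it$. Suppose clearings occur at slot ends according to a sequence that has bounded gaps, is jointly stationary with $\chi$, and does not use the fresh randomness. Let $\rho_j$ be the number of slots from the end of slot $j$ to the first clearing at or after it. With $b_i=b-1/(2\lambda_i)$,*

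$$AWDR=\mu b\,\mathbb E\Big[\rho_0+\frac12\Big]+\sum_is_i\sqrt{b_i}\;\mathbb E[\rho_0\chi_{i0}]. \tag{13}$$

*Proof.* The $R_{ij}$ are uncorrelated, with mean and variance $\lambda_ib$. Let $f_j$ be the average of $f$ over slot $j$, and put $\beta_i=\omega_i\sigma_i^2/D_i$. Then

$$\frac1{\beta_i}\int f\,dG_i=\sum_jf_j(R_{ij}-\lambda_ib)+\sum_j\ \sum_{\text{type }i\text{ arrivals }t\text{ in slot }j}(f(t)-f_j). \tag{14}$$

Given the counts, the terms of the second sum are independent and centered. The variance of (14) is therefore

$$\lambda_ib\sum_jf_j^2+\lambda_i\Big(|f|_2^2-b\sum_jf_j^2\Big)=\lambda_i|f|_2^2,$$

and different types are uncorrelated. Since $\beta_i^2\lambda_i=s_i^2$, the inputs are white.

Given the counts and the clearings, an order in slot $j$ waits $b(\rho_j+\frac12)$ on average. Hence $AWDR=\sum_i\beta_i\,\mathbb E[R_{i0}(\rho_0+\frac12)]$, which is (13). ∎

### 3.6 Sharpness of the Lower Bounds

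**Theorem 10.** *Fix $n$, the parameters $D_i,\sigma_i,\omega_i$, and $p>2$. There are positive constants $C$, $c_0$ and $B$ such that the following holds for every sufficiently large $T$. In each case below, there exist nondecreasing white inputs and a nonanticipating policy, with clearing frequency $1/T$ and no cycle longer than $4nT$, having the stated properties.*

*(a) $S\ge\dfrac{s\sqrt T}{2\pi}\ln\dfrac1\varepsilon-C\sqrt T$.*

*(b) The inputs are mutually independent, and $S\ge\dfrac{\kappa\sqrt T}{2\pi}\ln\dfrac1\varepsilon-C\sqrt T$.*

*(c) The inputs are mutually independent and satisfy (C3), and $S\ge c_0T^{(p+2)/(3p+2)}$.*

*Proof.* In each case we will have $\mathbb E[K(H)]/H\to1/T$, so that $S=\mu T/2-AWDR$.

**The surge profile for (a) and (b).** Let $u=\lfloor k_0T^{1/4}\rfloor$ for a small constant $k_0>0$, and let $m=u^2$. Put

$$g_{1-l}=-g_{1+l}=\frac1\pi\Big(\frac1l-\frac1u\Big)\qquad(1\le l<u),$$

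with all other terms zero. Then

$$|\hat g(t)|=\Big|\frac2\pi\sum_{l<u}\Big(1-\frac lu\Big)\frac{\sin lt}{l}\Big|\le1,$$

because the expression inside the bars is a Fejér mean of the function $1-t/\pi$ on $(0,2\pi)$.

Also $\Gamma\ge0$, $\Gamma_0\ge(\ln u-1)/\pi$, and $\sum_j\Gamma_j=(u-1)/\pi$. The last identity gives $\Gamma*\varphi\le1/(2\pi)$. Therefore

$$\Theta\ge\frac{\ln u}{\pi}-\frac12=\frac1{2\pi}\ln\frac1\varepsilon-O(1). \tag{15}$$

We have $|g|_1=O(\ln u)$, $|g*\varphi|_\infty\le|g|_1/(2u+1)$ and $|g'|_1\le\sqrt{2u+1}$. Thus $\xi_j=u\,(g*I)_j+O(\sqrt u)$, with a deterministic error bound. For large $T$, it follows that $|\xi_j|\le u$ and

$$\frac{\xi_j}{u}\ge\frac1\pi-o(1)\ \text{ if } I_j=1,\qquad \frac{\xi_j}{u}\le\frac1{2\pi}+o(1)\ \text{ if } I_j=0. \tag{16}$$

In both (a) and (b), we will have $b\ge T/(2m)\ge u^2/(2k_0^4)$ and $|\chi_{ij}|\le C'u$, with $C'$ independent of $k_0$ and $T$. Hence (12) holds when $k_0$ is small and $T$ is large. The observed count $R_{ij}$ determines $\chi_{ij}$ up to an error $o(1)$.

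**(a)** Take new independent fair signs $\zeta_{ij}$, and set

$$b=\frac Tm,\qquad \chi_{ij}=\frac{s_i}{s}\,\xi_j+\zeta_{ij}-\frac{s_i}{s}\sum_l\frac{s_l}{s}\,\zeta_{lj}.$$

The last two terms project the signs onto the orthogonal complement of $(s_1,\dots,s_n)$. So the array is orthonormal.

Clear at the end of slot $j$ exactly when $I_j=1$. By (16), this means clearing when $R_{1j}$ exceeds a fixed threshold, so the policy is nonanticipating. Its frequency is $1/T$, and its cycles are at most $T(1+1/u)$ long. By Lemmas 8 and 9,

$$S\ge\Theta\sum_i\frac{s_i^2}{s}\sqrt{mb_i}-\frac{\mu T\,u(u+1)}{6m^2}.$$

The last term is $O(\sqrt T)$, and $\sqrt{mb_i}=\sqrt T-O(1)$. Now apply (15).

**(b)** Give each type an independent copy $(I_{ij},\xi_{ij})_j$ of the construction. Let $(a_{ij})_j$, for $i=1,\dots,n$, be further independent stationary Markov chains, with $s_ia_{ij}$ distributed as $V_i$ in (8). At each step, a chain is redrawn from this law with probability $\theta$, and otherwise keeps its value. Put $\chi_{ij}=a_{ij}\xi_{ij}$. Since $\mathbb E[a_{ij}^2]=1$, this array is centered and orthonormal. The resulting inputs are mutually independent.

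Say that type $i$ *peaks* in slot $j$ if $I_{ij}=1$ and $a_{ij}>0$. Each $a_{ij}$ has a single positive value, which does not depend on $T$. By (16), peaks are therefore detected by a threshold on $R_{ij}$. The policy is as follows.

> Clear at the end of slot $j$ if some type peaks in that slot and no type with a larger index has peaked in slots $j-2m+1,\dots,j$.

Ignoring peaks before time zero can only add clearings in the first $2m$ slots. We may thus analyze the stationary version.

Any $2nm$ consecutive slots contain a clearing. Indeed, type 1 peaks in the last $2m$ of them. A peak that causes no clearing leads back, by fewer than $2m$ slots, to a peak with a larger index. This can happen at most $n-1$ times.

Let $\nu$ be the probability of clearing at the end of a given slot. It does not depend on $b$, and we set $b=\nu T$. The clearing frequency is then $1/T$.

First let $\theta=0$, and condition on the amplitudes, which are now constant in time. The policy follows the renewals of the largest index $i^*$ with positive amplitude, so $\nu=1/m$. By (8), $s_{i^*}a_{i^*0}=\max_is_ia_{i0}$, which has mean $\kappa$. The other types contribute nothing to the last sum in (13). Lemma 8 gives

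$$S\ge\kappa\,\Theta\,\big(\sqrt T-O(1)\big)-O(\sqrt T).$$

The probability $\nu$ and the expectations in (13) involve bounded variables that depend on the amplitudes in a fixed finite set of slots. They are therefore continuous in $\theta$. For sufficiently small $\theta>0$, we have $T/(2m)\le b\le2T/m$, and $S$ changes by at most $1$. The claim follows from (15).

**(c)** Take $u=1$, $m=\lceil k_1T^{p/(3p+2)}\rceil$ for a large constant $k_1$, and $b=T/m$. Let $g_0=-g_1=m^{1/p-1/2}$, with all other terms zero. For large $T$,

$$|\hat g|_\infty=2m^{1/p-1/2}\le1,\qquad \Theta=\tfrac23m^{1/p-1/2},\qquad \xi_j=m^{1/p}(J_j-J_{j-1})+O(1).$$

Put $\chi_{1j}=\xi_j$, and let the other $\chi_{ij}$ be independent fair signs. Condition (12) holds because $m^{1/p}=o(\sqrt b)$.

Clear when $I_j=1$. The difference $J_j-J_{j-1}$ is at least $2/3$ at renewals and at most $1/3$ elsewhere. So this rule is again a threshold on $R_{1j}$. By Lemmas 8 and 9,

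$$S\ge s_1\sqrt{mb_1}\,\Theta-\frac{\mu T}{3m^2}=\Big(\frac23s_1k_1^{1/p-1/2}-\frac{\mu}{3k_1^2}+o(1)\Big)T^{(p+2)/(3p+2)} .$$

The limiting coefficient is positive when $k_1$ is large.

It remains to check (C3), using (14). We have $b\sum_jf_j^2\le|f|_2^2$. By Lemma 8(iii), and by (10) for the signs and the errors $\eta_{ij}$, the first sum in (14) has $p$-norm at most $C|f|_2$. For the second sum, condition on the counts, use $R_{ij}\le2\lambda_ib$, and apply (11). Its $p$-norm is at most $C(|f|_2+|f|_p)\le2C(|f|_2+|f|_\infty)$. None of these constants depends on $T$. ∎

**Remark 11.** In all three examples, the slot counts are stationary and ergodic, since they are functions of finite windows of independent mixing sequences. This is the reason for taking $\theta>0$ in (b). The examples do not contradict [15], because their centered inputs are not martingales.

When all orders have the same weighted size, we can also evaluate IRP exactly on these inputs. It gains nothing from the surges.

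**Proposition 12.** *Suppose $\omega_i\sigma_i^2/D_i=\beta$ for all $i$, as is always the case for $n=1$. On the inputs of Theorem 10, every IRP saves at most $s^2/(2\mu)$.*

*Proof.* The IRP with threshold $M>0$ clears at every $k$-th order, where $k=\lceil M/\beta\rceil$. Its frequency is $\mu/(\beta k)$.

Given $\chi$ and the unbiased roundings, the added $\{-1,0,1\}$ variables are independent and take each value with probability at least $1/8$. Hence the number of orders by time $t$ becomes uniform modulo $k$ as $t\to\infty$. It follows that

$$AC-\sum_ic_iD_i=\frac{A_D\mu}{\beta k}+\frac{\beta(k-1)}2\ge\mu T-\frac\beta2 .$$

Finally, $s^2=\beta\mu$. ∎

## 4 Service Performance Model

In this section, $T$ is a prescribed mean cycle length, and again $\varepsilon=s/(\mu\sqrt T)$. At frequency $1/T$, TP has delay rate $\mu T/2$. For Brownian inputs, [15] shows that IRP reduces this by $s^2/(2\mu)$. It also shows that no renewal-type policy with the same frequency and square-integrable cycle length does better.

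For a class of inputs, define the *largest delay reduction* as the supremum of $\mu T/2-AWDR$ over the class and over policies with clearing frequency at most $1/T$.

**Theorem 13.** *Fix the parameters $D_i,\sigma_i,\omega_i$ and let $T\to\infty$. The largest delay reduction is as follows.*

| Class of nondecreasing inputs | Largest delay reduction |
|---|---|
| White | $\frac{s}{4\pi}\sqrt T\ln T+O(\sqrt T)$ |
| White and mutually independent | $\frac{\kappa}{4\pi}\sqrt T\ln T+O(\sqrt T)$ |
| White and satisfying (C3), for fixed $p>2$ and a sufficiently large fixed $B$ | of order $T^{(p+2)/(3p+2)}$ |

*These estimates hold whether all policies are allowed or only nonanticipating policies with no cycle longer than $4nT$.*

*Proof.* Set $A_D=\mu T^2/2$, so that $T$ is the economic cycle length. A policy with frequency at most $1/T$ satisfies

$$AC-\sum_ic_iD_i\le\frac{\mu T}{2}+AWDR .$$

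Thus $\mu T/2-AWDR\le S$, and Theorem 7 gives the upper bounds. The policies of Theorem 10 have frequency $1/T$ and satisfy $\mu T/2-AWDR=S$, which gives the lower bounds. ∎

**Remark 14.** A guaranteed maximum waiting time is the motivation for the hybrid policy of [15]. The first row of the table is compatible with a tight guarantee of this kind. Under the policy of Theorem 10(a), no order waits longer than $T+O(T^{3/4})$.

## 5 Conclusions

We have determined how far the Brownian optimum of [15] can be improved when nondecreasing inputs retain only its means and covariances. The constant saving $s^2/(2\mu)$ can grow to order $\sqrt T\ln T$, and no further. The leading coefficient is $s/(4\pi)$ in general and $\kappa/(4\pi)$ for mutually independent inputs. A $p$-th moment bound removes the logarithm and lowers the exponent to $(p+2)/(3p+2)$. In the other direction, our lower bound shows that periodic clearing is within a fraction $O(\varepsilon\ln(1/\varepsilon))$ of the optimal cost, as $\varepsilon\to0$, for every nondecreasing white input.

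Our extremal inputs are tuned to the cycle length, so we do not obtain the growth of the saving for one fixed input as $T$ increases. We also leave open the leading constant under (C3), and the exponent when higher moments must equal those of a Poisson process exactly.

## Appendix

*Proof of Lemma 6.* In (8), the positive value of $V_k$ exceeds all values of the earlier variables. Induction then gives $\mathbb E[\max_{i\le k}V_i]=\kappa_k$. We prove the upper bound by induction on $n$. The case $n=1$ is clear, so let $n\ge2$.

**Step 1: variables with one positive value.** For a list $\mathcal S$ of positive numbers, let $\kappa(\mathcal S)$ be the result of (1) applied to its decreasing rearrangement. For $a>0$ and $v\ge0$, put

$$F_a(v)=\max_{0\le q\le1}\{a\sqrt q+(1-q)v\}=\begin{cases}a,&v\le a/2,\\ v+a^2/(4v),&v\ge a/2.\end{cases}$$

These maps are nondecreasing. Applying them to $0$, in decreasing order of $a\in\mathcal S$, produces $\kappa(\mathcal S)$.

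If $a\ge a'$, then $F_{a'}(F_a(v))\ge F_a(F_{a'}(v))$. Indeed, for $v\ge a/2$,

$$F_{a'}(F_a(v))=v+\frac{a^2+a'^2}{4v}-\frac{a^2a'^2}{4v(4v^2+a^2)},$$

and the other order has $a'^2$ in the last denominator. For $v\le a/2$, the left side of the claimed inequality is constant and the right side is nondecreasing. Consequently no order of composition, started at $0$, gives more than $\kappa(\mathcal S)$.

Call a nonnegative variable *simple* if it has at most one positive value. Suppose a simple variable with second moment at most $a^2$ takes the largest value $z$ of the whole family, with probability $q$. If $v$ is the expected maximum of the other variables, then the expected maximum of the family is

$$qz+(1-q)v\le F_a(v).$$

Repeating this proves the bound whenever all variables are simple. With the induction hypothesis, it also proves the bound whenever the largest value belongs to a simple variable.

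**Step 2: reduction of a maximizer.** The admissible laws form a weakly compact set, and the maxima are uniformly integrable. So the supremum $V^*$ of $\mathbb E[\max_iV_i]$ is attained [3]. By increasing the variables, we may assume $\mathbb E[V_i^2]=s_i^2$.

Every law on $[0,\infty)$ with finite second moment is a mixture of laws with the same second moment, each carried by at most two points of its support. The objective is linear in each law. Hence we may assume that each variable takes at most two values.

Choose a variable whose smallest value $x$ is as large as possible. Let $y$ be its largest value, $q$ the probability of $y$, and $a^2$ its second moment. Let $\mathcal S$ list the numbers $s_i$ of the other variables. Replace the lower value of every other nonconstant variable by $0$. This does not change the maximum. The other variables are now simple, and the positive value of each is at least its $s_i$.

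By Step 1, the only remaining case is that $0<x<y$, $0<q<1$, and $y$ is the largest value of the family. In particular, $y\ge\max\mathcal S$. Step 1, applied to the other variables and the constant $x$, gives

$$V^*\le qy+(1-q)\,\kappa(\mathcal S\cup\{x\}). \tag{17}$$

Conversely, let $x',y'>0$ and $0<q'<1$ satisfy $q'y'^2+(1-q')x'^2=a^2$. Take the family (8) for the list $\mathcal S\cup\{x'\}$. With probability $q'$, independently of everything else, replace the member corresponding to $x'$ by $y'$. The new family is admissible, so

$$V^*\ge q'y'+(1-q')\,\kappa(\mathcal S\cup\{x'\}). \tag{18}$$

In particular, this construction yields another maximizer at $(x',y',q')=(x,y,q)$.

Suppose $x<\max\mathcal S$. In the new maximizer, every member but the modified one is simple. By (8), all positive values of the modified member are at least $\max\mathcal S$. Reduce that member to at most two values, as above. Then either Step 1 applies, or we are back in the remaining case with a lower value of at least $\max\mathcal S$. We may therefore assume $x\ge\max\mathcal S$.

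**Step 3: the remaining case is impossible.** Write $\mathcal S=(a_2\ge\dots\ge a_n)$, and let $\Psi=F_{a_n}\circ\dots\circ F_{a_2}$. This function is smooth near $x$. By Step 1, $\Psi(x')\le\kappa(\mathcal S\cup\{x'\})$, with equality at $x'=x$. By (17) and (18), $(x,y,q)$ is an interior maximizer of $q'y'+(1-q')\Psi(x')$ subject to $q'y'^2+(1-q')x'^2=a^2$.

The derivative in $y'$ shows that the Lagrange multiplier is $1/(2y)$. The other two derivatives give

$$\Psi'(x)=\frac xy,\qquad \Psi(x)=\frac{x^2+y^2}{2y},\qquad\text{and hence}\qquad \frac{\Psi(x)\Psi'(x)}{x}=\frac{1+\Psi'(x)^2}{2}.$$

Put $v_1=x$. For $k\ge2$, put $q_k=a_k^2/(4v_{k-1}^2)$ and $v_k=(1+q_k)v_{k-1}$. Then $\Psi(x)/x=\prod_k(1+q_k)$ and $\Psi'(x)=\prod_k(1-q_k)$. The last identity becomes

$$1-\prod_{k=2}^n(1-q_k^2)=\frac12\Big(1-\prod_{k=2}^n(1-q_k)^2\Big). \tag{19}$$

We have $v_{k-1}^2\ge x^2+\frac12\sum_{2\le j<k}a_j^2\ge ka_k^2/2$, so $q_k\le1/(2k)$. Let $Q=\sum_kq_k>0$. The left side of (19) is at most

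$$\sum_kq_k^2\le\tfrac14\min(Q,1),$$

while the right side is at least

$$\tfrac12\big(1-e^{-2Q}\big)\ge\frac{Q}{1+2Q}\ge\tfrac13\min(Q,1).$$

This contradiction completes the proof. ∎
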